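# Rigidity of sums in $N$-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which simplifications of a short $N$-player game remain valid in disjunctive sums when the players act on their preferences. For three prudent players, in the sense of Edixhoven and Kosters, there are none: two games that have the same value in every sum are identical. The same holds under Li's podium rule for every $N\ge3$. Both results remain true when all games, including the added one, are impartial. For partizan games in which each player ranks the possible winners strictly, with themselves first, we determine exactly which rankings behave in this way. For $N=3$ these are the two cyclic profiles, and for large $N$ they are almost all profiles.

## 1 Introduction

James Propp [10] summarised his experience with three players as follows:

> *If you take a two-player game for which a nice theory exists and study the three-player version, then it is unfortunately nearly always the case that most of the positions in the game are in the equivalence class of infinity.*

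Propp asks only whether one player can win against all the others, and usually nobody can. A natural remedy is to give the players preferences. Li [8] ranks them by how recently they moved, which is now called the *podium rule*, and finds the losing positions of $N$-player Nim. Nowakowski, Santos and Silva [9] obtain reductions and canonical forms for three-player Nim under this rule, and Greene [5] applies it to partizan games.

Edixhoven and Kosters [3] introduce *prudent* players, who favour neither opponent. They reduce every short three-player game with a given starting player to one value from a very small list. These values do not determine the value of a sum. They therefore ask for a notation that covers all starting players, as in the two-player theory, and note that sums require additional information. Larsson, Meir and Zick [7] raise a related problem about comparing general-sum games.

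We show that the additional information is the entire game. For three prudent players, and for $N\ge3$ players under the podium rule, any two different games are told apart by adding a suitable third game. This game can be taken impartial if the two games are impartial. Thus even the Sprague–Grundy theory has no counterpart for these preferences. More strongly, one added game can split any finite set of games into any two prescribed parts. For partizan games we then classify all strict rankings in which each player puts themselves first: a valid simplification exists exactly when a certain directed graph on pairs of players has no path from a pair to its reverse.

The closest earlier results that we know concern particular games. Propp [10] and Spindler [12] prove, each in their own convention, that no other game is equivalent to the empty one. Both of their theories do contain nontrivial identities. Cincotti [1] gives a further framework for partizan games. The construction of distinguishing games by induction goes back to the misère theories of Conway [2] and Siegel [11]. In the partizan case we also use an argument of Hennessy and Milner [6].

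Sections 2 and 3 define the games and the preferences. We separate impartial games in Section 4 and partizan games in Section 5. Section 6 constructs identities for the remaining rankings, and Section 7 gives the classification. Section 8 lists some open questions.

## 2 N-player games

There are $N\ge2$ players, numbered $1,\dots,N$ modulo $N$, who move in cyclic order. A *game* $G$ consists of finite sets $G^1,\dots,G^N$ of previously constructed games, where $G^p$ is the set of *options* of player $p$. All games are therefore short. We write $G=H$ if $G^p=H^p$ for all $p$. This is identity of game trees, ignoring only the order and repetition of options.

The game without options is $0$. A game is *impartial* if its $N$ option sets coincide and consist of impartial games. We then identify it with its set of options. The *disjunctive sum* is defined by
$$(G+X)^p=\{G'+X: G'\in G^p\}\cup\{G+X':X'\in X^p\}.$$

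The *birthday* of $G$ is the greatest length of a sequence of moves from $G$, by players in any order. A nonempty finite set of games is *closed* if it contains all options of its members. Every finite set of games lies in a closed set.

The last player to move wins. There are two ways to treat a player who cannot move. Under the *skipping* convention of [3], their turn is skipped. Under the *stopping* convention of [5], the game ends. The two conventions agree on impartial games, and all our results hold for both.

## 3 Player preferences

A *preference rule* consists of a set $V$ of values and a partial order $\preceq_p$ on $V$ for each player $p$. We require that any two values have a least upper bound $x\vee_p y$, and that $\preceq_p$ has a greatest element $w_p$. The join $x\vee_p y$ is the result of letting $p$ choose between $x$ and $y$, and $w_p$ is the unconditional win for $p$.

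**Definition 1.** The *value* of $G$ with $p$ to move is
$$o_p(G)={\bigvee}_{\!p}\,\{o_{p+1}(G'):G'\in G^p\}\qquad\text{if }G^p\neq\emptyset .$$
We put $o_p(0)=w_{p-1}$. If $G\ne0$ and $G^p=\emptyset$, then $o_p(G)$ is $o_{p+1}(G)$ under skipping and $w_{p-1}$ under stopping.

### 3.1 Prudent play

Here $N=3$. The values are the *simple values* $a_i$ of [3], with *base* $a\in\{1,2,3\}$ and *exponent* $i\ge0$, and $w_p=p_0$. Define the *height* of $a_i$ for player $p$ by
$$h_p(a_i)=\begin{cases}(-\tfrac12)^{i}&\text{if }a=p,\\[2pt] (-\tfrac12)^{i+1}&\text{if }a\ne p.\end{cases}$$
Player $p$ *strictly prefers* values of greater height. For player 1 this gives
$$\{1_1,2_0,3_0\}<\{1_3,2_2,3_2\}<\dots<\{1_4,2_3,3_3\}<\{1_2,2_1,3_1\}<1_0 .$$
The join of two values of different heights is the higher one. Two different values of equal height lie in a triple $\{p_{i+1},q_i,r_i\}$, where $q,r$ are the opponents of $p$, and their join is $p_{i+1}$. This determines $\preceq_p$.

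These are the ordering and the merging rule of [3, Section 4.5], which we take as the definition of prudent play. We write $V_L$ for the set of values with exponent at least $L$.

### 3.2 Ranked play

Here a value is the name of the winner, so $V=\{1,\dots,N\}$ and $w_p=p$. Each player $p$ has a strict linear order $\succ_p$ on $V$, with $p$ at the top. The list of these orders is a *profile*. Definition 1 is then ordinary backward induction. The podium rule is the profile
$$p\succ_p p+1\succ_p\dots\succ_p p-1 .$$

### 3.3 Equivalence

**Definition 2.** Games $G$ and $H$ are *equivalent* if $o_p(G+X)=o_p(H+X)$ for every game $X$ and every player $p$. A preference rule is *rigid* if equivalent games are always identical.

**Definition 3.** A preference rule *shatters* a class of games if the following holds for every finite subset $S$ of the class. There are two values $x,y$, between which every player has a strict preference, such that every function $S\to\{x,y\}$ has the form $K\mapsto o_1(K+X)$ for some $X$ in the class.

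A rule that shatters the class of all games is rigid. It also admits no domination: if $G\ne H$, then each player strictly prefers $G+X$ to $H+X$ for some $X$, and the reverse for another $X$.

## 4 Separating impartial games

In this section all games are impartial, and play is prudent or follows the podium rule.

### 4.1 Tests and menus

Let $\sigma$ be the permutation of $V$ that renames each player $a$ as $a+1$. Both rules are invariant under this renaming, so $o_{p+1}(G)=\sigma o_p(G)$. We take the view of player 1, write $\vee$ and $\preceq$ without a subscript, and put $v(G)=o_2(G)$. Then
$$v(G)=\sigma\Big(\bigvee_{G'\in G}v(G')\Big)\qquad(G\ne0).$$

A *test* is a function $K\mapsto v(K+X)$ on impartial games, where $X$ is fixed. A *menu* is the pointwise join of a nonempty finite set of tests. For a menu $g$, define $Tg$ recursively by
$$Tg(K)=\sigma\Big(g(K)\vee\bigvee_{K'\in K}Tg(K')\Big),\tag{1}$$
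omitting the second term when $K=0$. If $g$ comes from the games $X_1,\dots,X_k$, then $Tg$ is the test given by $X=\{X_1,\dots,X_k\}$.

Call a function $f$ on a closed set $S$ *admissible* if
$$f(K')\preceq\sigma^{-1}f(K)\qquad\text{whenever }K'\in K\in S .$$
Every test is admissible, since the player to move in $K+X$ may move to $K'+X$. Conversely, if $f$ is admissible and a menu $g$ equals $\sigma^{-1}f$ on $S$, then $Tg=f$ on $S$, by (1) and induction.

We will build closed sets one game at a time, in the following order.

**Lemma 4.** Every closed set can be listed as $G_0=0,G_1,\dots,G_n$ so that the options of each game precede it, and so that for all $i<j$ the game $G_j$ has an option that is not an option of $G_i$.

*Proof.* Sort by increasing birthday, and then by increasing number of options. If all options of $G_j$ are options of a different game $G_i$, then $G_j$ has no greater birthday and has fewer options. Hence $j<i$. ∎

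### 4.2 Podium play

Put $r(G)=v(G)-1$, and renumber all values accordingly. The values are now $0,\dots,N-1$, the join is the minimum, and $\sigma$ adds 1 modulo $N$. A function $f$ is admissible if $(f(K)-1)\bmod N\le f(K')$ for all $K'\in K$.

**Example 5.** Let $N=3$, $*=\{0\}$ and $X=\{\{0,*+*\}\}$. Adding $0,1,2,3$ copies of $*$ to $X$ gives $r=2,2,0,1$. So $X$ separates $0$ from $*+*+*$, although both of these games have $r=0$.

We first prove that admissibility is the only constraint on the effect of adding a game.

**Theorem 6.** Let $N\ge3$ and let $S$ be a closed set of impartial games. A function $S\to\{0,\dots,N-1\}$ has the form $K\mapsto r(K+X)$, with $X$ impartial, if and only if it is admissible. In particular, the podium rule shatters the impartial games.

*Proof.* Every function $S\to\{1,2\}$ is admissible, so the last claim follows from the first. We prove that admissible functions come from tests by induction along the list of Lemma 4. For $S=\{0\}$, use sums of copies of $*$.

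Assume the claim for $S$, and let $S'=S\cup\{G\}$, where $G$ is the next game in the list. Write $\delta(K,J)$ for the least number of moves leading from $K$ to $J$, or $\infty$ if $J$ cannot be reached. By (1), we have the following:

> (2) If $0\le j\le N-3$ and a menu $g$ takes its values on $S'$ in $\{j,j+1\}$, then $Tg=g+1$ on $S'$.

**I)** *For each $K\in S'$ there is a test $Z_K$ whose only zero on $S'$ is $K$.*

First let $K\in S$. Consider the function on $S$ that is $0$ at $K$ and $\max(1,N-\delta(K,J))$ at $J\neq K$. It is admissible: the options of $K$ have value $N-1$, a value 1 imposes no condition, and $\delta(K,J')\le\delta(K,J)+1$ for $J'\in J$. Let $Z_K$ be a test extending it.

Since $N\ge3$, the only members of $S$ with value $N-1$ are the options of $K$. By Lemma 4, $G$ has an option with a smaller value. Hence $Z_K(G)\ne0$.

The menu $\min_{K\in S}Z_K$ is $0$ on $S$ and nonzero at $G$. Applying $T$ gives $1$ on $S$ and $2$ at $G$. By (2), another $N-3$ applications give $N-2$ on $S$ and $N-1$ at $G$. One more gives $N-1$ on $S$ and $0$ at $G$. This is $Z_G$.

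**II)** *For $K\in S'$ and $0\le j\le N-1$, some menu agrees on $S'$ with*
$$\varphi_{K,j}(J)=\min(N-1,\;j+\delta(J,K)).$$

We restrict all functions to $S'$. The minimum of all the $Z_K$ is $0$, so by (2) every constant is a menu. Applying $T$ to $\min(Z_J,1)$ exactly $N-2$ times gives $N-2$ at $J$ and $N-1$ elsewhere. The minimum of these tests over $J\ne K$ is $N-1$ at $K$ and $N-2$ elsewhere. By (1), its image under $T$ is $\varphi_{K,0}$. Finally, (1) gives $T\min(\varphi_{K,j},N-2)=\varphi_{K,j+1}$ for $j\le N-2$.

**III)** Let $f$ be admissible on $S'$, and put $g=(f-1)\bmod N$. For $J'\in J$ we have $g(J)\le f(J')\le g(J')+1$. Therefore $g(J)\le g(K)+\delta(J,K)$ for all $J,K\in S'$, and so
$$g=\min_{K\in S'}\varphi_{K,g(K)} .$$
Thus $g$ is the restriction of a menu, whose image under $T$ agrees with $f$ on $S'$. ∎

### 4.3 Prudent play

For prudent players we let the exponents grow with $S$. All heights in this subsection are those of player 1. Call a value *positive* or *negative* according to the sign of its height:

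- the positive values are $1_{\text{even}}$, $2_{\text{odd}}$ and $3_{\text{odd}}$;
- the negative values are $1_{\text{odd}}$, $2_{\text{even}}$ and $3_{\text{even}}$.

Three facts follow directly from Section 3.1.

- **(F1)** Let $e$ be even. Every value in $V_{e+1}$ lies below $1_e$, and above every negative value of exponent at most $e$, in the order $\preceq$.
- **(F2)** A join that has base 2 is equal to one of its terms.
- **(F3)** If $x$ is positive and its base is not 2, then $\sigma x$ is negative.

**Theorem 7.** For every closed set $S$ of impartial games there is an $L$ such that every admissible function $S\to V_L$ has the form $K\mapsto v(K+X)$ with $X$ impartial. In particular, prudent play shatters the impartial three-player games.

*Proof.* For even $e\ge L$, every function $S\to\{2_e,2_{e+2}\}$ is admissible, because these two values are negative and their images under $\sigma^{-1}$ are positive. Their heights differ for every player. So the second claim follows from the first.

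For the first claim it suffices to find $L$ such that *every function $S\to V_L$ is the restriction of a menu*. We use induction along the list of Lemma 4.

For $S=\{0\}$, take $L=0$. The values of impartial games include $1_0$ and are closed under $(x,y)\mapsto\sigma(x\vee y)$. Since $2_i\vee3_i=1_{i+1}$, all values occur.

Now suppose that $L$ works for $S$, and let $G$ be the next game in the list. We can prescribe menus on $S$, but as yet we know nothing about their values at $G$. We gain control of these in four steps.

**I)** *Excluding some values at $G$.* For even $e$, call a menu $g$ *$e$-quiet* if $g(G)$ is not of the form $2_j$ with $j$ odd and $j<e$. By (F2), a join of $e$-quiet menus is $e$-quiet. For any menu $g$ we have $Tg(G)=\sigma m$, where
$$m=g(G)\vee\bigvee_{G'\in G}Tg(G').$$
We make three observations.

**(a)** If $Tg(G')\succeq2_e$ for some $G'\in G$, then $Tg$ is $e$-quiet. Indeed, $m\succeq 2_e$, so $m$ is not $1_j$ with $j$ odd and $j<e$.

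**(b)** Suppose that $g$ is $e$-quiet, that $m$ has height at least $2^{-e}$, and that no $Tg(G')$ with $G'\in G$ is $2_j$ with $j$ odd and $j<e$. Then $Tg(G)$ is negative, with exponent at most $e$. Indeed, $m$ is positive with exponent at most $e$, and by (F2) its base is not 2. Now apply (F3).

**(c)** For even $e\ge L$, every function $S\to V_{e+1}$ is the restriction of an $e$-quiet menu.

To prove (c), let $K\in S$ and $x\in V_{e+1}$. Take a menu equal to $\sigma^{-1}x$ at $K$ and to $1_e$ on the rest of $S$. By (1) and (F1), its image under $T$ equals $x$ at $K$ and $2_e$ on the rest of $S$. Call this test $s(K,x,e)$. It is $e$-quiet by (a), since $G$ has an option in $S$. The join of one such test for each $K$ gives the required menu.

**II)** *There is a menu $B$ that is negative at $G$, and positive with base different from 2 throughout $S$.*

Fix an even $e\ge L+2$ and let $K\in S$. By Lemma 4, $G$ has an option $J$ that is not an option of $K$. We allow $J=K$.

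By (c), there is an $e$-quiet menu $g_0$ equal to $3_{e+4}$ at $K$ and to $1_{e+2}$ on the rest of $S$. Put
$$g=g_0\vee s(J,2_{e-1},e-2).$$
The second term is positive at $J$, so it is $e$-quiet by (a). Hence $g$ is $e$-quiet. It equals $2_{e-1}$ at $J$ and agrees with $g_0$ on the rest of $S$.

Let $E_K=Tg$. We claim that for $H\in S$,
$$E_K(H)=\begin{cases}3_{e-1}&\text{if }H=J,\\ 1_{e-1}&\text{if }J\text{ is an option of }H,\\ 1_{e+4}&\text{if }H=K\neq J,\\ 2_{e+2}&\text{otherwise.}\end{cases}$$
The cases are disjoint by the choice of $J$. The claim follows from (1) by induction on $H$, since
$$1_{e-1}\prec2_{e+2}\prec3_{e+4}\prec1_{e+4}\prec1_{e+2}\prec 2_{e-1},\,3_{e-1}.$$
In the second case the greatest term in (1) is $E_K(J)$, and in the other cases it is $g(H)$.

The value $E_K(J)$ has height $2^{-e}$, so (b) shows that $E_K(G)$ is negative. Also, $E_K(K)$ is positive, and no positive value of $E_K$ on $S$ has base 2. By (F2), the menu $B=\bigvee_{K\in S}E_K$ is as required.

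**III)** *Prescribing the value at $G$.* Let $\beta$ be the restriction of $\sigma B$ to $S$. Its values are negative by (F3). Thus
$$b=B(G)\vee\bigvee_{G'\in G}\beta(G')$$
is negative, say $b\in\{1_{i+1},2_i,3_i\}$ with $i$ even. Let $Y$ be the set of values taken at $G$ by tests that agree with $\beta$ on $S$.

If $f_1,\dots,f_k$ are such tests, with $k\ge0$, then so is $T(B\vee f_1\vee\dots\vee f_k)$. Its value at $G$ is $\sigma(b\vee f_1(G)\vee\dots\vee f_k(G))$. In particular, $Y$ contains $\sigma b$ and is closed under $y\mapsto\sigma(b\vee y)$. Iteration gives the following members of $Y$:
$$b=1_{i+1}:\ \ 2_{i+1};\qquad b=2_i:\ \ 3_i,\ 2_{i+1};\qquad b=3_i:\ \ 1_i,\ 2_i,\ 2_{i+1}.$$
In every case $2_{i+1}\in Y$. By (F1), $b$ lies below all of $V_{i+1}$, so $Y\cap V_{i+1}$ is closed under $(x,y)\mapsto\sigma(x\vee y)$. As in the base case, $Y\supseteq V_{i+1}$.

**IV)** *Prescribing the value at a member of $S$.* Choose an even $d$ greater than $L$, $i$ and all exponents occurring in $\beta$. By step III, some test $u$ equals $\beta$ on $S$ and $1_d$ at $G$.

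Let $K\in S$ and $x\in V_{d+3}$. By (c), there is a $d$-quiet menu $g$ equal to $\sigma^{-1}x$ at $K$ and to $1_{d+2}$ on the rest of $S$. The menu $g\vee u$ is $d$-quiet, agrees with $g$ on $S$, and has height at least $2^{-d}$ at $G$. Hence $T(g\vee u)$ equals $x$ at $K$ and $2_{d+2}$ on the rest of $S$. By (b), its value at $G$ is negative with exponent at most $d$.

Together, steps III and IV give, for every $K\in S\cup\{G\}$ and $x\in V_{d+3}$, a test with value $x$ at $K$ whose other values on $S\cup\{G\}$ are negative with exponent at most $d+2$. By (F1), joins of these tests give every function $S\cup\{G\}\to V_{d+3}$. This completes the induction. ∎

## 5 Separating partizan games

We now allow arbitrary games, with prudent or ranked play. Fix a closed set $S$. The added game $X$ can observe a move in the other component only through the turn that it uses up. We use this to punish such moves, or to detect them.

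### 5.1 Building blocks

**Lemma 8.** For each player $q$ there is a game $A_q$ with $o_p(K+A_q)=w_q$ for all $K\in S$ and all $p$. Moreover, if each of the consecutive players $p,p+1,\dots,q$ has $A_q$ as their only option in $X$, then $o_p(K+X)=w_q$ for all $K\in S$.

*Proof.* If $q$ has a strategy that wins against all play by the others, then the value is $w_q$, by induction along the strategy. Let $n$ bound the birthdays in $S$.

Under skipping, let $A_q$ be a chain of $n+1$ moves for $q$ alone. Player $q$ moves in the component $K$ whenever possible. While that component is nonzero, each move in the chain is followed by an opponent's move in that component. So the chain outlasts it, and $q$ moves last.

Under stopping, let $A_q$ be a sum of private chains of $n+2$ moves, one for each player except $q+1$. Then $q+1$ is the first player unable to move, so $q$ wins.

For the second claim, $o_q(K+X)=w_q$ for all $K\in S$, since $q$ can move to $K+A_q$. Working backwards from $q-1$ to $p$, each player finds that all their moves, in either component, lead to the value $w_q$. ∎

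Let $W=V$ for ranked play and $W=V_1$ for prudent play. Say that $X$ *realises $f:S\to W$ from $p$* if $o_p(K+X)=f(K)$ for all $K\in S$.

**Lemma 9.** The set $\mathcal F$ of functions $S\to W$ realisable from $p$ does not depend on $p$. It has the following properties.

1. It contains the constants and is closed under every $\vee_p$.
2. Let $f\in\mathcal F$ and $c\in W$. Suppose that some $q\notin\{p,p+1\}$ satisfies $w_q\preceq_{p+1}f(K)$ for all $K\in S$. Then $\mathcal F$ contains
$$K\mapsto {\bigvee}_{\!p}\,\big(\{c\}\cup\{f(K'):K'\in G\text{-options }K^p\}\big),$$
that is, the join of $c$ with the values of $f$ on $K^p$.

*Proof.* Each player $p$ has an opponent $q$ such that $w_q$ lies below all of $W$ in the order $\preceq_p$. In ranked play this is the player whom $p$ ranks last. In prudent play either opponent will do.

Let $Y_1,\dots,Y_k$ realise $f_1,\dots,f_k$ from $p+1$. In a new game $X$, give $p$ the options $Y_1,\dots,Y_k$, and give each of $p+1,\dots,q$ the single option $A_q$. Players not mentioned have no options. By Lemma 8, a move by $p$ in $K$ leads to $w_q$, which does not affect the join. So $X$ realises $f_1\vee_p\dots\vee_p f_k$ from $p$. The case $k=1$, applied around the cycle of players, shows independence of $p$. The general case gives closure under joins.

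In ranked play, the games $A_q$ realise the constants. In prudent play, give $p$ the options $A_{p+1}$ and $A_{p+2}$, and give $p+1$ the option $A_{p+1}$. This realises the constant $p_1$ from $p$. The three constants of exponent 1 generate all of $V_1$ under the three joins.

For property 2, give $p$ a single option that realises $c$ from $p+1$. Give $p+1$ a single option that realises $f$ from $p+2$. Give each of $p+2,\dots,q$ the single option $A_q$. For the resulting game $X$, Lemma 8 and the assumption on $q$ give $o_{p+1}(K+X)=f(K)$ for all $K\in S$. In $K+X$, player $p$ therefore chooses between $c$ and the values $f(K')$ with $K'\in K^p$. ∎

For different $x,y\in W$, say that $A\subseteq S$ is *coded by* $(x,y)$ if the function equal to $x$ on $A$ and to $y$ on $S\setminus A$ lies in $\mathcal F$. Put
$$\Diamond_pA=\{K\in S:K^p\cap A\ne\emptyset\}.$$
Lemma 9 gives the following rules.

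- **(C1)** The set $S$ is coded by every pair. If $A$ is coded by $(x,y)$, then $S\setminus A$ is coded by $(y,x)$.
- **(C2)** If $x\succ_p y$ for some $p$, then the sets coded by $(x,y)$ are closed under union.
- **(C3)** If $x\succ_p y$, and $w_q\preceq_{p+1}x,y$ for some $q\notin\{p,p+1\}$, then the sets coded by $(x,y)$ are closed under $\Diamond_p$. Here we take $c=y$.
- **(C4)** If $x\succ_p y\succ_p z$, then a set coded by $(x,z)$ is also coded by $(x,y)$, and a set coded by $(z,x)$ is also coded by $(y,x)$. Here we join with the constant $y$.

The next lemma is the standard description of a finite process by a modal formula, as in Hennessy and Milner [6].

**Lemma 10.** A family of subsets of $S$ that contains $S$ and is closed under complement, union and every $\Diamond_p$ contains all subsets of $S$.

*Proof.* It contains every singleton, by induction on the birthday, because
$$\{K\}=\bigcap_{p}\Big(\big(S\setminus\Diamond_p(S\setminus K^p)\big)\cap\bigcap_{K'\in K^p}\Diamond_p\{K'\}\Big).\qquad∎$$

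### 5.2 Prudent play

**Theorem 11.** Prudent play shatters the class of all three-player games. In particular, it is rigid.

*Proof.* Call $(a_e,b_{e'})$ an *even pair* if $a\ne b$ and $e,e'\ge2$ are even. If $c\ne a$ and $e''>e'$ is even, then
$$a_e\succ_a c_{e''}\succ_a b_{e'}.$$
By (C4), we may therefore replace the second entry of the pair by $c_{e''}$. The first entry can be changed in the same way.

Any ordered pair of different bases can be turned into any other by changing one entry at a time, keeping the entries different. Hence a set coded by one even pair is coded by all even pairs with sufficiently large exponents.

By (C1) and (C2), the family of such sets is closed under complement and union. It is closed under $\Diamond_p$ by (C3), using a pair with first base $p$, and $q=p+2$. By Lemma 10, it contains every subset of $S$.

For large even $e$, all subsets of $S$ are therefore coded by $(1_e,2_{e+2})$. These two values have different heights for every player. ∎

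### 5.3 Ranked play

Write $[xyz]$ if some player ranks $x$ above $y$ and $y$ above $z$.

**Definition 12.** The *pair graph* of a profile has the ordered pairs of different players as its vertices. Whenever $[xyz]$, it has the arcs
$$(x,z)\to(x,y)\qquad\text{and}\qquad(z,x)\to(y,x).$$
The *reverse* of $(x,y)$ is $(x,y)^{\mathrm r}=(y,x)$. A pair is *invertible* if there is a directed path from it to its reverse.

We borrow the last term from a similar notion for list homomorphisms [4]. Note that reversal of pairs is an automorphism of the pair graph.

**Theorem 13.** If a profile has an invertible pair, then it shatters the class of all games.

*Proof.* Let $C$ be the strongly connected component of an invertible pair. Applying the automorphism to a path from this pair to its reverse gives a path back. Hence $C^{\mathrm r}=C$.

By (C4), all pairs in $C$ code the same family of sets. This family is closed under complement by (C1). It is closed under union by (C2), since player $x$ prefers $x$ to $y$.

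Fix a player $p$. Some pair in $C$ does not contain $p$. Otherwise, as an arc changes only one entry, $p$ would stay in the same position along every path in $C$, and no pair could reach its reverse. So we can choose $(x,y)\in C$ with $x,y\ne p$, and after reversing if necessary, $x\succ_p y$.

Let $q$ be whichever of $x,y$ player $p+1$ ranks lower. Then $q\ne p$. Also $q\ne p+1$, since that player ranks themselves first. By (C3), the family is closed under $\Diamond_p$. Lemma 10 completes the proof. ∎

## 6 Simplifying the game tree

In this section we fix a profile without an invertible pair, and construct two different games that are equivalent. First we need a property of the pair graph.

**Lemma 14.** For every strongly connected component $C$, some player prefers the first entry in all pairs of $C$, or prefers the second entry in all pairs of $C$.

*Proof.* Let $C^+$ be the set of vertices reachable from $C$, and $C^-$ the set of vertices from which $C$ is reachable. Both contain $C$. Since no pair is invertible, there is no path from $C$ to $C^{\mathrm r}$. Consequently:

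> (3) No vertex of $C^+$ has its reverse in $C^-$.

Let $P(x,y)$ be the set of players who prefer $x$ to $y$. It contains $x$ and does not contain $y$.

**I)** *Let $(x,y),(z,y)\in C$ with $x\ne z$. Then one of the following holds:*

- *(neutral) $P(x,y)=P(z,y)$, and both $(x,z)$ and $(z,x)$ lie in $C^+$;*
- *(sharp) $P(x,y)$ and $P(z,y)$ are disjoint.*

We cannot have both $[zxy]$ and $[xyz]$, since these give the path $(z,y)\to(z,x)\to(y,x)$ from $C$ to $C^{\mathrm r}$. Likewise we cannot have both $[xzy]$ and $[zyx]$.

Suppose player $x$ orders the three as $xyz$. Then nobody has $zxy$, so player $z$ has $zyx$, so nobody has $xzy$. This is the sharp case.

Otherwise player $x$ has $xzy$. Then nobody has $zyx$, so player $z$ has $zxy$, so nobody has $xyz$. Thus nobody ranks $y$ between $x$ and $z$. We also have the arcs $(x,y)\to(x,z)$ and $(z,y)\to(z,x)$. This is the neutral case.

Applying this to $C^{\mathrm r}$ gives the corresponding statement for $(x,y),(x,z)\in C$. In the neutral case $P(x,y)=P(x,z)$ and $(y,z),(z,y)\in C^+$. In the sharp case every player lies in $P(x,y)\cup P(x,z)$. Each arc inside $C$ is thus neutral or sharp.

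**II)** *Let $(a_0,b_0)\to\dots\to(a_t,b_t)$ be a walk in $C$ in which all changes of the second entry are neutral. Then for every $s\le t$, the pair $(a_s,b_t)$ is a vertex in $C^-$, and $P(a_s,b_t)=P(a_s,b_s)$.*

We use induction on $t$, and for fixed $t$ downward induction on $s$. The case $s=t$ is trivial, and if $b_t=b_{t-1}$ there is nothing new to prove. So let $s<t$ and $b_t\ne b_{t-1}$.

If $a_s=a_{s+1}$, then $(a_s,b_t)\in C^-$ by induction. Otherwise $b_s=b_{s+1}$, and the arc at step $s$ comes from a player $q$ with $b_{s+1}\succ_q a_{s+1}\succ_q a_s$. By induction, $q\notin P(a_{s+1},b_t)$. So $b_t\succ_q a_{s+1}\succ_q a_s$, which gives the arc $(a_s,b_t)\to(a_{s+1},b_t)$. Again $(a_s,b_t)\in C^-$.

We also have $(a_s,b_{t-1})\in C^-$. Suppose $[b\,a_s\,b']$, where $\{b,b'\}=\{b_{t-1},b_t\}$. The arc $(b',b)\to(a_s,b)$ then puts $(b',b)$ in $C^-$. But $(b,b')\in C^+$ by neutrality, which contradicts (3). So nobody ranks $a_s$ between $b_{t-1}$ and $b_t$, and
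$$P(a_s,b_t)=P(a_s,b_{t-1})=P(a_s,b_s).$$
This proves II. The statement with the roles of the entries exchanged follows by applying it to $C^{\mathrm r}$.

**III)** *No closed walk in $C$ contains sharp changes of both entries.*

Otherwise, going around the closed walk, we find a walk
$$(x,b_0)\to(a_0,b_0)\to\dots\to(a_t,b_t)\to(a_t,y)$$
with $t\ge0$, whose first and last arcs are sharp and whose other arcs are neutral. Put $P=P(a_0,b_0)$. Then $P(a_s,b_s)=P$ for all $s$. By II with the entries exchanged, also $P(a_s,b_0)=P$ for all $s$.

The two sharp arcs give $x\notin P$ and $y\in P$. In particular, $x$ differs from $y$ and from every $a_s$. The rankings of players $x$ and $y$ show $[x\,b_0\,a_s]$ and $[y\,a_t\,b_0]$. The resulting arcs
$$(a_s,x)\to(b_0,x),\qquad (y,b_0)\to(y,a_t)$$
end in $C^{\mathrm r}$. So neither $(y,b_0)$ nor any $(a_s,x)$ lies in $C^+$.

The first arc of the walk comes from a player $q$ with $b_0\succ_q a_0\succ_q x$. Then $q\notin P$. Since the last arc is sharp, $b_0\succ_q a_t\succ_q y$.

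If $y\succ_q x$, then $(x,b_0)\to(y,b_0)$ is an arc, a contradiction. Hence $a_0\succ_q x\succ_q y$. Writing $a_{t+1}=y$, we find $s\le t$ with $a_s\succ_q x\succ_q a_{s+1}$. The pair $(a_s,a_{s+1})$ lies in $C^+$, by neutrality if $s<t$, and because it lies in $C$ if $s=t$. The arc $(a_s,a_{s+1})\to(a_s,x)$ again gives a contradiction.

**IV)** The lemma is trivial if $C$ is a single vertex. Otherwise take a closed walk through all vertices of $C$. By III and symmetry, we may assume that all changes of the second entry are neutral. By II, $P(a_s,b_s)=P(a_s,b_t)$ for every $s$, and this set does not contain $b_t$. So player $b_t$ prefers the second entry throughout $C$. ∎

Second, we show how to reduce the possible disagreements between two games. Call a relation $R\subseteq V\times V$ *stable* if it contains the diagonal and no arc of the pair graph leaves it. Say that $R$ *bounds* $(G,H)$ if
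$$\big(o_s(G+X),\,o_s(H+X)\big)\in R\qquad\text{for all games }X\text{ and players }s.$$
Let $\partial_pR$ be the least stable relation containing all $(x,y)\in R$ with $x\succ_p y$. If $R$ is stable, then $\partial_pR\subseteq R$.

**Lemma 15.** If a stable relation $R$ bounds some pair of different games, then so do $R^{\mathrm r}$ and every $\partial_pR$.

*Proof.* For $R^{\mathrm r}$, exchange the two games.

Next, note that every stable relation is closed under taking $\vee_s$ in both entries. Indeed, let it contain $(x,y)$ and $(x',y')$. Up to symmetry, the only case to check is $x\succ_s x'$ and $y'\succ_s y$, where the join is $(x,y')$. If $x=y'$, this lies on the diagonal. If $x\succ_s y'$, it is the head of an arc from $(x,y)$. If $y'\succ_s x$, it is the head of an arc from $(x',y')$.

Now let $R$ bound $(G,H)$, with $G\ne H$. Define games $\hat G\neq\hat H$ in which only $p$ has options:
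$$\hat G^{\,p}=\{G,H\},\qquad \hat H^{\,p}=\{H\}.$$
We prove by induction on $X$ that $(o_s(\hat G+X),o_s(\hat H+X))\in\partial_pR$ for all $s$.

The same players can move in $\hat G+X$ as in $\hat H+X$. Let $s$ be one of them. Each move in $X$ gives a pair of values in $\partial_pR$, by induction. If $s=p$, the moves in the first component together give the pair $(x\vee_p y,\,y)$, where
$$(x,y)=\big(o_{p+1}(G+X),\,o_{p+1}(H+X)\big)\in R.$$
That pair is diagonal or is a generator of $\partial_pR$. Taking the join proves the claim for $s$.

If $s$ cannot move, then either both games pass to the same next player who can, or both end with the same winner. The claim follows in this case too. ∎

Finally, we remove the disagreements one component at a time.

**Theorem 16.** If a profile has no invertible pair, then there are two different games that are equivalent.

*Proof.* Choose a smallest symmetric stable relation $R$ that bounds a pair of different games. One exists, since $V\times V$ bounds every pair. We must show that $R$ is the diagonal.

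Suppose not. The non-diagonal pairs of $R$ form a union of strongly connected components. Choose such a component $C$ that receives no arc from the rest of $R$. By symmetry, $C^{\mathrm r}$ has the same property. By Lemma 14, after exchanging $C$ and $C^{\mathrm r}$ if necessary, some player $p$ prefers the first entry throughout $C$.

For any stable $Q\subseteq R$, the relation $\partial_pQ$ misses $C^{\mathrm r}$. This is because none of its generators lies in $C^{\mathrm r}$, and no arc enters $C^{\mathrm r}$ from the rest of $R$. Hence $(\partial_pR)^{\mathrm r}$ misses $C$, and
$$R'=\partial_p\big((\partial_pR)^{\mathrm r}\big)$$
misses both $C$ and $C^{\mathrm r}$. By Lemma 15, $R'$ bounds a pair of different games. So does the symmetric stable relation $R'\cup(R')^{\mathrm r}$, which is smaller than $R$. This is a contradiction. ∎

## 7 Classification results

Theorems 13 and 16 give the classification for ranked play.

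**Theorem 17.** Let each of $N\ge2$ players rank the possible winners strictly, with themselves first. On the class of all short partizan games, under skipping or stopping, the following are equivalent:

1. the profile is rigid;
2. the profile shatters this class;
3. the profile has an invertible pair.

The third condition is a reachability question in a graph with $N(N-1)$ vertices, so it can be checked in polynomial time.

**Corollary 18.** In the setting of Theorem 17:

1. Every profile containing a Condorcet cycle $[xyz]$, $[yzx]$, $[zxy]$ is rigid. This includes the podium rule for all $N\ge3$.
2. For $N=3$, exactly two of the eight profiles are rigid, namely the cyclic ones.
3. A uniformly random profile is rigid with probability at least $1-(3/4)^{\lfloor N/3\rfloor}$.

*Proof.* A Condorcet cycle gives the path $(x,z)\to(x,y)\to(z,y)\to(z,x)$.

In a non-cyclic profile with $N=3$, two players rank each other second. The rankings can then be written as $xyz$, $yzx$ and $zyx$. On unordered pairs, every arc moves forward in the list $\{x,z\},\{x,y\},\{y,z\}$. So no pair is invertible.

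For the last claim, choose $\lfloor N/3\rfloor$ disjoint triples of players. Independently for each triple, its members rank one another cyclically with probability $1/4$. ∎

**Example 19.** A Condorcet cycle is not necessary for rigidity. The four rankings $1234$, $2134$, $3241$, $4321$ contain none, since the numerically middle member of a triple is never ranked last in it. Yet
$$(2,3)\to(2,1)\to(2,4)\to(3,4)\to(3,2)$$
is a path in the pair graph.

We can now answer the question from [3] about notation.

**Corollary 20.** Let $\Phi$ be any map on short three-player games. Suppose that $\Phi(G)$ and $\Phi(X)$ always determine the prudent value of $G+X$ with player 1 to move. Then $\Phi$ is injective. The same holds for a map defined only on impartial games.

*Proof.* If $\Phi(G)=\Phi(H)$, then $o_1(G+X)=o_1(H+X)$ for all $X$ in the domain of $\Phi$. Apply Theorem 11 or Theorem 7 to $\{G,H\}$. ∎

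To see the size of the effect, consider the $65\,536$ impartial games of birthday at most 4. For two players they fall into five equivalence classes. For three prudent players, or for $N\ge3$ under the podium rule, they fall into $65\,536$.

For Clobber on a $1\times13$ board, [3, Table 1] reports 14 prudent values and $1\,441\,816$ unsimplified values. Positions with different unsimplified values are different games. By Theorem 11, these positions therefore form at least $1\,441\,816$ equivalence classes when arbitrary games may be added.

## 8 Conclusions and further research

Prudent play gives a very short description of a three-player game played on its own. We have shown that no description short of the game itself suffices for arbitrary sums, even among impartial games. The same is true of the podium rule for every $N\ge3$. For partizan games with strict rankings that put each player first, an invertible pair is the exact obstruction to simplification.

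A theory of sums for these preferences must therefore restrict the games that may be added, as misère quotients do for two players. Our separating games need not be Clobber positions, and it remains open which identities hold when only Clobber positions are added.

Theorem 17 concerns partizan games. Among impartial games we have treated one ranking, the podium rule, and we do not know the full classification. We have also not treated players who are selfish but not prudent, or rankings with ties.
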